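# On calculating maximum rank one underapproximations for totally positive arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin (1985) showed that the maximum rank one underapproximation of a positive $2\times J$ table is the best of $J$ explicit candidates. We extend this to every positive $I\times J$ table that is totally positive of order two after a permutation of its rows and columns. All $2\times J$ tables are of this kind. Once the table is so arranged, the maximum is the best of $(I-1)(J-1)+1$ candidates produced by a simple rule, and it can be calculated exactly in $O(IJ\log IJ)$ arithmetic operations. This holds although such a table can have $\binom{I+J-2}{I-1}$ strict local maxima.

Some hypothesis of this kind is needed. The problem is NP-hard if one arbitrary row is added, and for arbitrary tables it is W[1]-hard in the number of rows. We also disprove Levin's conjecture that his iterative algorithm always reaches the global maximum.

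---

**Given:** An $I\times J$ table $P=\{p_{ij}\}$ with $I,J\ge2$, positive entries, and total 1.

**Problem:** Find $\pi^*$, the largest $\pi$ for which $P-\pi rs'$ is non-negative for some probability vectors $r$ and $s$, together with vectors that attain it.

**Equivalent problem:** Call a pair $(R,S)$ of non-negative vectors *feasible* if $R_iS_j\le p_{ij}$ in every cell, and call a cell *active* if equality holds there. Maximize the *mass* $R_+S_+$ over feasible pairs, where $+$ denotes summation. Then $r=R/R_+$ and $s=S/S_+$.

We identify $(R,S)$ with $(tR,S/t)$ for $t>0$. The maximum exists by compactness. At a maximum each row and column contains an active cell, since otherwise one coordinate could be raised. In particular $R$ and $S$ are positive there.

[nb: Multiplying $P$ by a constant multiplies every mass by that constant, so examples are left unnormalized.]

**Formulation as a convex maximization problem:** With $x_i=\log R_i$ and $y_j=\log S_j$, we maximize
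$$f(x,y)=\log\sum_i e^{x_i}+\log\sum_j e^{y_j}\quad\text{subject to}\quad x_i+y_j\le\log p_{ij}.$$
The function $f$ is convex, and it is constant on a segment only in the direction of rescaling. So every local maximum is a vertex of a dual transportation polyhedron. Such a polyhedron has at most $\binom{I+J-2}{I-1}$ vertices (Balinski and Russakoff, 1984), and inspecting them all solves the problem. For $I=2$ this gives the $J$ candidates of Levin's theorem. For $I=J$ their number grows like $4^I/\sqrt I$.

The quantity $1-\pi^*$ is the mixture index of fit of Rudas, Clogg and Lindsay (1994) for the independence model. Their EM calculation and the method of Xi and Lindsay (1996) are local searches; Verdes (2000) studied the local optima. Gillis and Glineur (2010) proved the least squares version NP-hard by reduction from the maximum edge biclique problem. Nussbaum et al. (2012) solved that zero-one problem quickly on convex and bipartite permutation graphs. I know of no earlier polynomial algorithm for the tables treated here when both dimensions grow.

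Call $P$ *ordered* if
$$p_{ij}\,p_{i+1,j+1}\le p_{i,j+1}\,p_{i+1,j}\qquad(i<I,\ j<J).\tag{1}$$
Equivalently, $p_{i+1,j}/p_{ij}$ is non-increasing in $j$. The condition is preserved by transposition. It says that $\log P$ is a Monge matrix, or that $P$ is totally positive of order two when its rows are reversed.

Any $2\times J$ table becomes ordered when its columns are sorted. Any table from the association model $\log p_{ij}=\alpha_i+\beta_j+\mu_i\nu_j$ becomes ordered when its rows and columns are sorted. In general, suitable permutations can be found, when they exist, by the algorithm of Deineko and Filonenko (see Burkard, Klinz and Rudolf, 1996).

A *staircase* $\gamma$ is a path of cells from $(1,1)$ to $(I,J)$ in which each step goes one cell down or one cell right. Let $c(i)$ be the column in which it leaves row $i<I$. Making all its cells active determines a pair and its mass:
$$R_i=\prod_{k<i}\frac{p_{k+1,c(k)}}{p_{k,c(k)}},\qquad S_j=\frac{p_{ij}}{R_i}\ \ \text{for }(i,j)\in\gamma,\qquad \pi(\gamma)=R_+S_+.\tag{2}$$
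There are $\binom{I+J-2}{I-1}$ staircases. Their role for Monge matrices is classical (Hoffman, 1963). What is new below is that almost all of them can be discarded unseen.

## Algorithm

An *item* at cell $(i,j)$ is the initial part of a staircase, ending at that cell. It determines $R_1,\dots,R_i$ and $S_1,\dots,S_j$, which we scale so that $R_i=1$. Its *coordinates* are $A=\sum_{k\le i}R_k$ and $B=\sum_{l\le j}S_l$, and its *value* is $AB$. A step changes the coordinates as follows:
$$\text{right: }(A,B)\mapsto(A,\ B+p_{i,j+1});\qquad \text{down: }(A,B)\mapsto(1+A/h,\ hB),\quad h=\frac{p_{i+1,j}}{p_{ij}}.\tag{3}$$

**[0]** Let the list $L_{11}$ hold the single item with coordinates $(1,p_{11})$. Visit the cells in order of increasing $i+j$, carrying out [1]–[3] at each.

**[1]** For $(i,j)\ne(1,1)$, let $L_{ij}$ consist of the items sent right from $(i,j-1)$, followed by the items sent down from $(i-1,j)$. Each group keeps its order.

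**[2]** If $i<I$ and $j<J$, choose an item of greatest value in $L_{ij}$, called the *leader*. Send the items before the leader down and the items after it right. Send the leader both ways.

**[3]** If $i=I$ and $j<J$, send every item right. If $j=J$ and $i<I$, send every item down.

**[4]** Return an item of greatest value in $L_{IJ}$.

## Principle of algorithm

(a) Suppose an item at $(i,j)$ is completed to a staircase $\gamma$. With $R_i=1$, the sums $\bar A=\sum_{k>i}R_k$ and $\bar B=\sum_{l>j}S_l$ depend only on the completion, and
$$\pi(\gamma)=(A+\bar A)(B+\bar B).\tag{4}$$
Items at the same cell can therefore be exchanged for one another.

(b) The best item at a cell depends on the completion, so keeping only one would not suffice. We shall see, however, that only one needs to branch. This parallels the "one angle, one split" rule of Chen and Han (1990) for shortest paths on a polyhedron.

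(c) As an example, take the table below and choose the first item in case of ties. Then $L_{33}$ is $(\frac74,7),(\frac52,5),(4,3),(5,\frac52),(7,\frac74)$. The second item has the greatest value, $25/2$, and gives
$$P=\begin{pmatrix}1&2&4\\2&2&2\\4&2&1\end{pmatrix}\ \ge\ \begin{pmatrix}\mathbf1&1&\frac12\\\mathbf2&\mathbf2&1\\2&\mathbf2&\mathbf1\end{pmatrix}.$$
After normalization $\pi^*=5/8$. In contrast to the two-row case, the optimal $r$ is not proportional to any column.

## Explicit solution for ordered $I\times J$ tables

**Theorem 1.** *Let $P$ be a positive ordered table.*

*(a) The list $L_{IJ}$ consists of exactly $(I-1)(J-1)+1$ staircases, no two of which cross, and*
$$\pi^*=\max_{\gamma\in L_{IJ}}\pi(\gamma).$$
*For a maximizing $\gamma$, the pair (2) is a maximum rank one underapproximation.*

*(b) The value $\pi^*$ and an optimal pair can be calculated in $O(IJ\log IJ)$ arithmetic operations and comparisons.*

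[nb: For $I=2$ the list holds all $J$ staircases. The one with $c(1)=g$ has mass
$$(p_{1g}+p_{2g})\Big(\sum_{j\le g}\frac{p_{1j}}{p_{1g}}+\sum_{j>g}\frac{p_{2j}}{p_{2g}}\Big),$$
so (a) is Levin's theorem with the two rows interchanged.]

**Proof.** Call a staircase *optimal* if its mass is $\pi^*$. For a given pair write $F_i=r_1+\dots+r_i$ and $G_j=s_1+\dots+s_j$, with $F_0=G_0=0$.

**Lemma 1.** *The pair (2) of every staircase is feasible.*

*Proof.* By (1) and (2), $p_{i+1,j}/R_{i+1}\le p_{ij}/R_i$ when $c(i)\le j$, and the reverse inequality holds when $c(i)\ge j$. Fix $j$ and a cell $(k,j)\in\gamma$. We have $c(i)\le j$ for $i<k$, and $c(i)\ge j$ for $i\ge k$. So $p_{ij}/R_i$ is least at $i=k$, where it equals $S_j$. ∎

**Lemma 2.** *An optimal staircase exists. Suppose one passes through $(i,j)$, with $i<I$ and $j<J$. If its pair has $F_i\le G_j$, then some optimal staircase agrees with it up to $(i,j)$ and steps down there. If $F_i\ge G_j$, the same holds with a step right.*

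*Proof.* Let $(R,S)$ be any optimal pair. Let $\lambda_{kl}$ be the length of $(F_{k-1},F_k]\cap(G_{l-1},G_l]$; this is the north-west corner rule. The table $\lambda$ has margins $r$ and $s$. It vanishes off the staircase $\gamma_0$ given by $c_0(k)=\min\{l:G_l\ge F_k\}$.

Let $(R^0,S^0)$ be the pair of $\gamma_0$. Jensen's inequality gives
$$\log\frac{\pi(\gamma_0)}{\pi^*}\ \ge\ \sum_k r_k\log\frac{R^0_k}{R_k}+\sum_l s_l\log\frac{S^0_l}{S_l}\ =\ \sum_{k,l}\lambda_{kl}\log\frac{p_{kl}}{R_kS_l}\ \ge\ 0.$$
By Lemma 1 equality holds throughout, so $\gamma_0$ is optimal. Equality in Jensen's inequality makes $R^0$ proportional to $R$ and $S^0$ proportional to $S$. As the masses agree, the two pairs coincide. Thus all cells of $\gamma_0$ are active for $(R,S)$.

Now let $(R,S)$ be the pair of an optimal $\gamma$ that steps right at $(i,j)$, and suppose $F_i\le G_j$. Then $c_0(i)\le j<c(i)$. The monotone ratio $p_{i+1,l}/p_{il}$ equals $R_{i+1}/R_i$ at both $l=c_0(i)$ and $l=c(i)$, and hence at every $l$ between them. The cells $(i,l)$ with $j\le l\le c(i)$ are active, so the cells $(i+1,l)$ below them are active too. Replacing $c(i)$ by $j$ therefore gives a staircase with the same pair. The last assertion follows by transposition. ∎

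**Lemma 3.** *Items in a list do not cross. Along each list, $A$ is non-decreasing and $B$ is non-increasing.*

*Proof.* Concatenate the lists on the diagonal $i+j=n$ in order of increasing $j$. By [1]–[3], the sequence for diagonal $n+1$ arises from this one on replacing each item by its continuations, down before right. By induction, if one item precedes another, then on every diagonal so far its column is at most that of the other.

Take two items at the same cell. The earlier one leaves each row at a column no larger than the later one does, and leaves each column at a row no smaller. By (1), the ratio $R_k/R_{k+1}=p_{k,c(k)}/p_{k+1,c(k)}$ is non-decreasing in $c(k)$. Since $R_i=1$ for both items, the earlier has the smaller or equal $A$. Likewise $S_l/S_{l+1}$ is non-decreasing in the row at which column $l$ is left. Since $S_j=p_{ij}$ for both items, the earlier has the larger or equal $B$. ∎

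**Lemma 4.** *If some item of $L_{ij}$, $(i,j)\ne(I,J)$, begins an optimal staircase, then so does some item sent on from $(i,j)$.*

*Proof.* This is clear in step [3], and also when the item is the leader. Otherwise let the item have coordinates $(A,B)$ and an optimal completion with sums $\bar A=\xi A$ and $\bar B=\eta B$. Then $F_i=1/(1+\xi)$ and $G_j=1/(1+\eta)$.

Write the leader's coordinates as $(aA,bB)$. Then $ab\ge1$, and hence $a+b\ge2$. By (4), substituting the leader for the item changes the mass by $AB$ times
$$(ab-1)+\eta(a+b-2)+(\xi-\eta)(b-1).\tag{5}$$

Suppose the item comes after the leader. It is then sent right, and $b\ge1$ by Lemma 3.

- If $\xi\le\eta$, then $F_i\ge G_j$. By Lemma 2, the item followed by a step right begins an optimal staircase.
- If $\xi>\eta$, every term of (5) is non-negative. The leader then begins an optimal staircase, and it is sent both ways.

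If the item comes before the leader, interchange rows and columns in this argument. ∎

Returning to the proof of the theorem, the initial item begins an optimal staircase by Lemma 2. Lemma 4 then shows that $L_{IJ}$ contains an optimal staircase. Every list is non-empty, and the total number of items increases by exactly one at each of the $(I-1)(J-1)$ cells where [2] applies. Together with Lemmas 1 and 3, this proves (a).

For (b) we must find leaders without scanning the lists. We do so by deleting items before step [2], in a way reminiscent of the $\alpha$-hulls of Edelsbrunner, Kirkpatrick and Seidel (1983). Deletions do not affect the proofs of Lemmas 3 and 4. They are harmless as long as they preserve the existence of an item that begins an optimal staircase.

First, after step [1], repeatedly delete an item if a neighbour is at least as large in both coordinates. This is harmless by (4). It leaves $A$ strictly increasing and $B$ strictly decreasing. By induction, such deletions arise only where the two incoming groups meet.

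Next, consider an interior item $(A,B)$ with neighbours $(A-a_1,B+b_1)$ and $(A+a_2,B-b_2)$. Put $\Delta=a_2b_1-a_1b_2$, and define its *limit* to be
$$T=\frac{a_1a_2b_1b_2(a_1+a_2)(b_1+b_2)}{\Delta^2}\quad\text{if }\Delta>0.$$
Put $T=\infty$ if $\Delta\le0$, and also for the two end items. The maps (3) leave $T$ unchanged.

**Lemma 5.** *Let $V$ be the value of an item in the list.*

*(i) No item with $T<V$ begins an optimal staircase.*

*(ii) If the item of value $V$ has no neighbour of larger value, and every limit is at least $V$, then $V$ is the greatest value in the list.*

*Proof.* For $X,Y>0$ consider the inequalities
$$(X-a_1)(Y+b_1)\le XY,\qquad (X+a_2)(Y-b_2)\le XY.\tag{6}$$
They say that $b_1X-a_1Y\le a_1b_1$ and $a_2Y-b_2X\le a_2b_2$. Adding them with weights $(a_2,a_1)$, and then with weights $(b_2,b_1)$, gives
$$\Delta X\le a_1a_2(b_1+b_2),\qquad \Delta Y\le b_1b_2(a_1+a_2).$$
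So (6) implies $XY\le T$. The same combinations show that if both inequalities in (6) are reversed, at least one strictly, then $\Delta>0$ and $XY>T$.

(i) If an interior item has an optimal completion, then (4) shows that (6) holds with $X=A+\bar A$ and $Y=B+\bar B$. Hence $T\ge\pi^*$. Also $\pi^*\ge V$, by (4) and Lemma 1.

(ii) Suppose some item has value above $V$. Among the items strictly between it and the given item, take one of least value, as near to the higher item as possible. This item $(A,B)$ has $AB\le V$. Both of its neighbours have value at least $AB$, one of them strictly. So (6) is reversed at $(X,Y)=(A,B)$, and $T<AB\le V$, a contradiction. ∎

The leader is now found by the following loop. Find an item with no neighbour of larger value, and let $V$ be its value. If some item has $T<V$, delete one such item and repeat. Otherwise take the item found as leader. Lemma 5 justifies both outcomes.

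Store the coordinates in each list at the leaves of a balanced binary tree that supports splitting and concatenation in logarithmic time. Each node records:

- its first and last items;
- the least limit below it;
- a pending map of the form $(A,B)\mapsto(A/h+a,\ hB+b)$, which is passed to its children when the node is visited.

These maps are closed under composition, so (3) can be applied to a whole list at its root. A split, concatenation or deletion alters only $O(1)$ limits.

To find an item with no larger neighbour, descend from the root. At each node compare the values of the last item of the left child and the first item of the right child, and enter the side with the larger one. The end items of the current range then never have a larger neighbour outside it, so the leaf reached is as required.

Each cell and each deletion thus costs $O(\log IJ)$ operations. There are at most $(I-1)(J-1)$ deletions in all, because only step [2] increases the number of items. The final list is scanned once.

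To recover the staircase, record at each cell the largest $A$ among the items from the left that survive the first kind of deletion (or $-\infty$ if there are none). Comparison with this number tells from which side a given item arrived. We can therefore invert (3) step by step from $(I,J)$ back to $(1,1)$, and then apply (2). Q.E.D.

[nb: Coordinates and pending maps come from sums and products along part of a single staircase. For rational input, all numbers therefore have polynomial length in lowest terms.]

## Local maxima and unordered tables

Part (a) below shows that Theorem 1 does not work by there being few local maxima. Parts (b) and (c) concern the two obvious ways of weakening its hypothesis.

**Theorem 2.** *(a) For all $I,J\ge2$ there is an ordered table with $\binom{I+J-2}{I-1}$ strict local maxima, the largest number possible for any table.*

*(b) Deciding whether $\pi^*$ reaches a given rational number is NP-hard for positive rational tables that become ordered when one row is removed.*

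*(c) For arbitrary positive rational tables the same question is W[1]-hard with parameter $I$. Unless FPT = W[1], it cannot be decided in time $\varphi(I)\ell^{O(1)}$, where $\ell$ is the input length and $\varphi$ is any computable function.*

**Proof of (a).** Take $p_{ij}=3^{1-2^{i+j-2}}$, which satisfies (1) strictly. By (2), different staircases then have different pairs.

Fix a staircase $\gamma$, with $R_1=S_1=1$. Its $m$th step introduces one new component $3^{-e_m}$ of $R$ or $S$. Here $e_0=0$, and $e_m=2^m-1-e_l$ for some $l<m$. By induction $2^{m-1}\le e_m\le2^m-1$, so the $e_m$ are strictly increasing integers. In particular $1\le R_+,S_+<3/2$.

If step $m$ goes down from $(i,j)$, then
$$1-F_i>\tfrac23\,3^{-e_m}>\tfrac12\,3^{-e_m}\ge1-G_j.$$
So $F_i<G_j$ at every step down, and likewise $F_i>G_j$ at every step right. Hence $F_{i-1}<G_j$ and $G_{j-1}<F_i$ at every cell of $\gamma$. The table $\lambda$ of Lemma 2 is therefore positive exactly on $\gamma$.

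The gradient of $f$ is $(r,s)$. A small feasible displacement $(u,v)$ with $u_1=0$ thus changes $f$ by
$$-\sum_{(i,j)\in\gamma}\lambda_{ij}\,|u_i+v_j|+O(\|(u,v)\|^2).$$
The sum is a norm on the subspace $u_1=0$, so the pair is a strict local maximum. The upper bound is the vertex count quoted earlier. ∎

**Proof of (b).** We reduce from Partition (Karp, 1972): given positive rationals $w_1,\dots,w_n$ with sum 1, does some subset have sum $1/2$?

Put $h_{il}=2^{(i-l)^2}$ and $\delta=2^{-n^2}$. The table has rows $0,\dots,n$ and columns $a_1,b_1,\dots,a_n,b_n$. For $i,l\ge1$ let
$$p_{0,a_l}=w_l,\quad p_{0,b_l}=\delta w_l,\quad p_{i,a_l}=\delta w_iw_lh_{il},\quad p_{i,b_l}=\tfrac12\delta^2w_iw_lh_{il}.$$
Rows $1,\dots,n$ are ordered, because $h$ satisfies (1) and the columns $a_l,b_l$ are proportional on these rows.

Write a pair as $R_0=1$, $R_i=\delta w_iu_i$, $S_{a_l}=w_lz_l$, $S_{b_l}=\delta w_lv_l$. The constraints become
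$$z_l\le1,\qquad v_l\le1,\qquad u_iz_l\le h_{il},\qquad u_iv_l\le h_{il}/2.$$
At an optimum row 0 has an active cell, which forces $u_i\le1/\delta$ for all $i$. We claim that then
$$z_i+\delta u_i+\delta v_i\le1+\tfrac32\delta,$$
with equality only if $z_i=1$ and $\{u_i,v_i\}=\{1,\frac12\}$.

If $u_i\le1$, this follows from $u_i+v_i\le1+u_iv_i\le\frac32$. If $u_i>1$, then $v_i<\frac12$ and $z_i+\delta u_i\le1/u_i+\delta u_i\le1+\delta$, so the inequality is strict.

The claim gives $R_++S_+\le2+\frac32\delta$, and hence $\pi^*\le(1+\frac34\delta)^2$. Equality requires equality in the claim for every $i$, together with $\sum w_iu_i=\sum w_iv_i$. In that case $\{i:u_i=1\}$ solves Partition. Conversely, a solution of Partition defines such $z,u,v$, and they are feasible because $h_{il}\ge2$ for $i\ne l$. ∎

**Proof of (c).** We reduce from $k$-Clique, which is W[1]-hard (Downey and Fellows, 1995). Encoding a clique through near-contacts with a curved surface is a known device; compare the reduction for norm maximization by Knauer, König and Werner (2015). All constants implied by $O(\cdot)$ below are absolute.

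*The table.* Let the graph have vertices $1,\dots,n$ and at least one edge, and let $k\ge2$. Give vertex $v$ the Sidon label $\theta(v)=v+2nv^2\le N=3n^3$. A non-zero difference $\theta(v)-\theta(v')$ determines $v-v'$ by reduction modulo $2n$, and then $v+v'$. So it determines the ordered pair $(v,v')$.

Take $I=k+1$ rows, numbered $0,\dots,k$. Put
$$\kappa=2(I-1)/I,\qquad \varepsilon=c/(I^2N^3),\qquad \tau=\varepsilon N,$$
where $c>0$ is a small rational constant. Note that $\tau^3=c\varepsilon^2/I^2$.

Let $E_{i0}$ be the set of all numbers $\varepsilon\theta(v)$. For $i>l\ge1$, let $E_{il}$ be the set of all $\varepsilon(\theta(v)-\theta(v'))$ with $v,v'$ adjacent. These sets lie in $[-\tau,\tau]$.

Let $g_{il}$ be the piecewise linear function on $[-1,1]$ that interpolates the value $0$ at $\pm1$ and the value $1-\kappa e^2$ at each $e\in E_{il}$. For small $c$ it is concave and 2-Lipschitz, and its slope drops at each $e$. Hence
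$$g_{il}(t)=\sum_{e\in E_{il}}\mu_{ile}\min\Big\{\frac{1+t}{1+e},\frac{1-t}{1-e}\Big\},$$
where $\mu_{ile}>0$ is $(1-e^2)/2$ times the drop in slope.

For each triple $(i,l,e)$ create a column. Its entry is $\mu_{ile}/(1+e)$ in row $i$, $\mu_{ile}/(1-e)$ in row $l$, and $\mu_{ile}(1+3\tau)$ in the other rows. This table has $O(k^2n^2)$ columns and is constructed in polynomial time.

*The mass.* Put $z_i=1/R_i$ and $t_{il}=(z_i-z_l)/(z_i+z_l)$. For given $R$ the best choice is $S_j=\min_ip_{ij}z_i$. Keeping only the two special rows in each minimum bounds the mass above by
$$M(z)=\Big(\sum_i\frac1{z_i}\Big)\sum_{i>l}\frac{z_i+z_l}{2}\,g_{il}(t_{il}).$$
The bound is exact when $\max z/\min z\le1+3\tau$.

Let $M_0=I^2(I-1)/2$, and let $w_{il}=(z_i+z_l)/((I-1)z_+)$, so that $\sum_{i>l}w_{il}=1$. The identity $z_+\sum_i1/z_i=I^2+4\sum_{i>l}t_{il}^2/(1-t_{il}^2)$ gives
$$\frac{M(z)}{M_0}=\Big(1+\frac4{I^2}\sum_{i>l}\frac{t_{il}^2}{1-t_{il}^2}\Big)\sum_{i>l}w_{il}\,g_{il}(t_{il}).\tag{7}$$
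When all ratios $z_i/z_l$ are $1+O(\tau)$, we have $t_{il}=O(\tau)$ and
$$\kappa w_{il}=\frac4{I^2}(1+O(\tau)),\qquad t_{il}=\frac{t_{i0}-t_{l0}}{1-t_{i0}t_{l0}}=t_{i0}-t_{l0}+O(\tau^3)\quad(l\ge1).\tag{8}$$

*If there is a clique* $v_1,\dots,v_k$, choose $z_0=1$ and $z_i=(1+\varepsilon\theta(v_i))/(1-\varepsilon\theta(v_i))$. Then $M(z)$ is an attainable mass, and $t_{i0}=\varepsilon\theta(v_i)$. By (8), each $t_{il}$ is within $O(\tau^3)$ of $E_{il}$, so $g_{il}(t_{il})=1-\kappa t_{il}^2+O(\tau^3)$. The quadratic terms in (7) cancel, and
$$\pi^*/M_0\ge1-O(\tau^3).$$

*If there is no clique*, consider an optimal pair. Each row has an active cell, and the entries within any column have ratios $1+O(\tau)$. So all $z_i/z_l$ are $1+O(\tau)$.

Let $d_{il}$ be the distance from $t_{il}$ to $E_{il}$. Then
$$1-g_{il}(t_{il})\ge\kappa(t_{il}^2+d_{il}^2).$$
Indeed, between consecutive points $e<e'$ of $E_{il}$ we have $1-g_{il}(t)=\kappa\big(t^2+(t-e)(e'-t)\big)$. Beyond an extreme point $e$, the function $1-g_{il}$ rises from $\kappa e^2$ by at least $|t-e|/2$. The required rise is $2\kappa t(t-e)$, which is no more than this when $|t|\le1/8$.

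Now (7) and (8) give
$$\pi^*/M_0\le1-\frac4{I^2}\sum_{i>l}d_{il}^2+O(\tau^3).$$

Suppose every $d_{il}<\varepsilon/4$, and choose vertices $v_i$ with $|t_{i0}-\varepsilon\theta(v_i)|<\varepsilon/4$. By (8), for $i>l\ge1$ the number $\varepsilon(\theta(v_i)-\theta(v_l))$ is less than $\varepsilon$ away from a member of $E_{il}$. Both are integer multiples of $\varepsilon$, so they are equal. The labelling then makes $v_i$ and $v_l$ adjacent, and we have a clique, contrary to assumption. Hence
$$\pi^*/M_0\le1-\varepsilon^2/(4I^2)+O(\tau^3).$$

For small enough $c$, the threshold $M_0(1-\varepsilon^2/(8I^2))$ separates the two cases. Q.E.D.

## Levin's conjecture

Levin's iterative algorithm arranges the table with at least as many rows as columns. It runs once for each column $n$, starting from $R$ proportional to that column and $S_j=\min_ip_{ij}/R_i$.

For a non-empty set $\mathcal B$ of columns, let $\mathcal A$ be the set of rows with an active cell in $\mathcal B$. A move is made only if $\mathcal A$ omits some row and $m\sigma>\rho$, where
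$$m=\min_{i\notin\mathcal A,\ j\in\mathcal B}\frac{p_{ij}}{R_iS_j},\qquad \rho=\frac{\sum_{i\in\mathcal A}R_i}{\sum_{i\notin\mathcal A}R_i},\qquad \sigma=\frac{\sum_{j\in\mathcal B}S_j}{\sum_{j\notin\mathcal B}S_j}.$$
Levin conjectured that this procedure always stops at a global maximum. The start from the heaviest column guarantees mass at least $1/J\ge\pi^*/J$. In the worst case nothing more is true.

**Theorem 3.** *For each $J\ge2$ and $\epsilon>0$ there is a positive $(2J+1)\times J$ table on which Levin's algorithm stops with mass less than $(1/J+\epsilon)\pi^*$.*

**Proof.** Let $0<\eta\le1/(4J)$. Row 0 consists of ones. For each column $n$ add two rows $a_n$ and $b_n$, both with entry $\eta$ in column $n$. The other entries of $a_n$ are $\eta^3$, and those of $b_n$ are $2\eta^3$.

Start from column $n$, scaled so that $R_i=p_{in}$ and $S_n=1$. For $j\ne n$, the least ratio $p_{ij}/p_{in}$ is $\eta^2$, attained only in row $a_n$. The next smallest is $2\eta^2$. So $S_j=\eta^2$.

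If $n\in\mathcal B$, then $\mathcal A$ contains every row. Otherwise $\mathcal A=\{a_n\}$ and $m=2$, and
$$m\sigma\le2J\eta^2\le\eta/2\le\rho.$$
Thus no move is made from any start. As $\eta\to0$ the mass returned tends to 1, whereas row 0 alone shows that $\pi^*\ge J$. Q.E.D.

**Remark.** For $J=2$ the table of Theorem 3 is $5\times2$, and it is ordered once its rows are sorted. Levin's closed formula and Theorem 1 both solve it, but his iteration does not when the table is oriented as he prescribes. His closing remark, that the iteration succeeds on $J\times2$ tables, therefore needs correction. His theorem is unaffected. Whether the iteration always stops after finitely many steps is not settled here.
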